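# Predicting a Switching Sequence of Graph Labelings in Deterministic Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner predicts vertex labels on an $n$-vertex graph while the active labeling switches $S$ times among $K$ unknown labelings of total cut size $\Phi$. The known efficient algorithms with bounds linear in $S+\Phi$ maintain a matrix exponential. We show that spectral computation can be avoided. For every $\epsilon>0$, a deterministic majority vote over cycles of past mistakes takes $\mathrm{poly}(K,\log n)$ time on every trial and makes $\mathcal O(KS)+\mathrm{poly}(K,\log n)\,\Phi^{1+\epsilon}$ mistakes. A second deterministic algorithm has a bound linear in $\Phi$, at the cost of a factor $n^\epsilon$ in time. Both results extend to noisy labels and to labelings selected by a latent graph. The method also applies to online matrix completion, and it gives a deterministic almost-linear-time construction of spectral sparsifiers.

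**Keywords:** online learning over graphs, switching, long-term memory, matrix completion, deterministic algorithms

## 1. Introduction

We ask how much computation a learner needs in order to remember a graph labeling. An $n$-vertex graph is fixed. On trial $t$ nature names a vertex $i_t$, the learner guesses its label, and nature reveals the label $y_t\in\{-1,1\}$. The labels come from one of $K$ hidden labelings, and on $S$ unannounced occasions nature exchanges the labeling in use for another. Let $\phi_k$ be the number of edges cut by the $k$-th labeling, and put $\Phi=\sum_k(1+\phi_k)$. A learner has *long-term memory* if it pays for $\Phi$ once, instead of relearning after each switch.

Herbster, Pasteris and Pontil (2015) gave such a learner. It makes $\tilde{\mathcal O}((S+R\sum_k\phi_k)K\log n)$ mistakes, where $R$ is the resistance diameter. Each update requires an eigendecomposition, and they left large-scale implementation to future work. By contrast, switching labelings can be predicted without memory in $\mathcal O(\log n)$ time per trial (Herbster and Robinson, 2019).

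For every fixed $\epsilon>0$ we give two algorithms. With $M$ denoting the number of mistakes, they achieve

$$M\le 32KS+(K\log n)^{\mathcal O(1)}\,\Phi^{1+\epsilon}\quad\text{in time }(K\log n)^{\mathcal O(1)}\text{ per trial},\tag{1}$$

$$M\le 16KS+(K\log n)^{\mathcal O(1)}\,\Phi\quad\text{in time }(K\log n)^{\mathcal O(1)}\,n^{\epsilon}\text{ per trial}.\tag{2}$$

The time bounds hold on every trial. Both algorithms are deterministic, so nature may choose the sequence with full knowledge of the learner's state. The hidden exponents depend on $\epsilon$, and the results are meant for a small pool of labelings on a large graph. When $K$ is polylogarithmic, (2) is the optimal worst-case order $S+\Phi$ up to polylogarithmic factors.

We prove these bounds in the more general model of Herbster et al. (2015). There, each trial also presents a vertex of a second graph, whose unobserved label selects the active labeling.

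The idea is to predict a label by a product of earlier labels around a cycle. Suppose that the labels of pairs $(a,b)$ are correlated with inner products $\langle x_a,x_b\rangle$. By Cauchy–Schwarz, the product of the labels of $(a,b)$ and $(a',b)$ is then correlated with $\langle x_a,x_{a'}\rangle$. This holds however the pairs sharing $b$ are divided into large enough groups. We divide them so that the names of $a$ and $a'$ agree in one digit, and repeat with the next digit. After a constant number of repetitions the two names coincide and the unknown vectors drop out. What remains is a small family of cycles whose vote can be wrong only a bounded number of times. This gives (1). To obtain (2), we first spread each trial over many vertices using walks that respect the order of time.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 describes the algorithm, and Section 5 proves the main theorem. Section 6 gives consequences and limitations.

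## 2. Related Work

Long-term memory for a finite set of experts was obtained by Bousquet and Warmuth (2003). For graph labelings, Herbster et al. (2015) used matrix winnow (Warmuth, 2007). Herbster, Pasteris and Tse (2020) extended that result to regret bounds and general kernels, and removed the factor $K$ from the cost of learning the labelings. Their time per trial is cubic in the number of trials. For general convex losses, Assos et al. (2026) give conditional hardness results.

The conflict between speed and mistakes is explicit in the work of Gentile et al. (2013) on similarity prediction. There, matrix winnow has a bound linear in the cut and takes cubic time, while a matrix perceptron takes polylogarithmic time and has a quadratic bound. Algorithms for online max-cut and matrix completion also use matrix exponentials (Hazan et al., 2012; Herbster et al., 2016). Randomized sketches avoid the eigendecomposition (Allen-Zhu and Li, 2017; Carmon et al., 2019), but they still multiply vectors by the accumulated matrix on each round. We know of no earlier deterministic algorithm for these problems that combines an almost linear mistake bound with polylogarithmic time.

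We borrow several ideas. The votes of Goldman and Warmuth (1995) for learning binary relations are based on cycles of length four. Controlling correlations by cycle counts is classical (Chung et al., 1989), and replacing the square of a graph by a sparse substitute appears in Rozenman and Vadhan (2005). Forcing collisions one digit at a time comes from Blum, Kalai and Wasserman (2003). Short cycle decompositions (Chu et al., 2018; Parter and Yogev, 2019) are offline relatives of our construction. Our cycles must in addition be built online and must detect weak correlation. Reading a prediction rule off a pathwise inequality follows Foster et al. (2018). The reduction of a graph to a path and its dyadic intervals is due to Herbster et al. (2008). Finally, the proof of (2) uses an inequality of the type studied by Kallman and Rota (1970).

## 3. Problem

The learner is given an integer $K$, a connected *observed graph* $\mathcal G$ with $n$ vertices, and a connected *latent graph* $\mathcal H$ with $p$ vertices. On trial $t$ it receives vertices $i_t$ of $\mathcal G$ and $j_t$ of $\mathcal H$, predicts $\hat y_t$, and receives $y_t\in\{-1,1\}$. The sequence is arbitrary, and $M$ counts the trials with $\hat y_t\ne y_t$.

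We compare with any labelings $\boldsymbol\omega_1,\dots,\boldsymbol\omega_K\in\{-1,1\}^n$ and any latent labeling $\boldsymbol\mu\in\{1,\dots,K\}^p$. The active index on trial $t$ is $k_t=\mu_{j_t}$, and the loss of the comparator is

$$L=|\{t:y_t\neq\omega_{k_t,i_t}\}|.$$

In the *switching problem* we set $p=1$, and $k_1,k_2,\dots$ is instead any sequence with at most $S$ changes.

Fix a spanning tree of each graph. We write $\mathrm{cut}(\cdot)$ for the number of tree edges whose ends have different labels. This is at most the cut in the graph itself. From now on,

$$\Phi=\sum_{k=1}^K\bigl(1+\mathrm{cut}(\boldsymbol\omega_k)\bigr),\qquad D=\lceil\log_2n\rceil+1,\qquad E=\lceil\log_2p\rceil+1,\qquad \chi=K\log_2(4np).$$

Number the vertices of $\mathcal G$ from zero, in order of first visit by a depth-first traversal of its tree. The traversal uses each edge twice, so a labeling changes at most $2\,\mathrm{cut}$ times along this order. An *interval* of $\mathcal G$ is a dyadic subinterval of $\{0,\dots,2^{D-1}-1\}$. There are fewer than $4n$ intervals, and each vertex lies in one at each of $D$ levels.

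At each level a labeling is nonconstant on at most $2\,\mathrm{cut}$ intervals. The maximal intervals on which it is constant therefore partition the vertices into at most $1+2D\,\mathrm{cut}$ parts. The same statements hold for $\mathcal H$, with $E$ in place of $D$.

A *step* is an arithmetic operation, the extraction of a digit as defined below, or a dictionary access. With balanced search trees, each step costs at most a polylogarithmic factor in time. Data structures are created when first used.

## 4. The Algorithm

The basic component is a *pair predictor*, which supports two operations on symbols $a,b$. The call $\mathrm{Query}(a,b)$ returns a real number and leaves the state unchanged. The call $\mathrm{Update}(a,b,z)$ supplies a label $z\in[-1,1]$.

Our first pair predictor has integer parameters $h\ge1$ and $q\ge2$. It renames symbols $0,1,2,\dots$ in order of first appearance in an update. A query gives new symbols the next free names provisionally. For $0\le\ell<h$, let $\mathrm{dig}_\ell(a)$ be the integer formed by the bits of $a$ in positions congruent to $\ell$ modulo $h$. Set $\mathrm{dig}_h(a)=0$. The digits determine the name, and on names below $N$ each digit takes at most $2N^{1/h}$ values.

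---

**Algorithm 1** (cycle predictor)

**Structure:** Put $q_\ell=q^{2^\ell}$. Take a rooted tree with depths $0,\dots,h$, in which a node $v$ of depth $\ell<h$ has $q_\ell^2-1$ children $v_1,v_2,\dots$. Each node has a dictionary of lists, initially empty. Operations begin at the root.

When a node $v$ of depth $\ell$ receives $(a,b)$, let $(a_1,z_1),\dots,(a_g,z_g)$ be its list under the key $(b,\mathrm{dig}_\ell(a))$.

- **Query.** If $\ell<h$, return $q_\ell^{-1}\sum_{s=1}^g z_s\,\mathrm{Query}_{v_s}(a,a_s)$. If $\ell=h$, return $q_h^{-1}\sum_{s=1}^g z_s$.
- **Update with label $z$.** If $\ell<h$, call $\mathrm{Update}_{v_s}(a,a_s,zz_s)$ for $s=1,\dots,g$. In either case append $(a,z)$ to the list, and empty the list if its length reaches $q_\ell^2$.

---

By induction, every pair reaching depth $\ell$ agrees in digits $0,\dots,\ell-1$. In particular, a leaf receives only pairs of the form $(a,a)$. A leaf needs to store only the length and the label sum of each list.

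The learner on graphs compares the current vertex with a few recent mistakes. It uses a separate pair predictor for each kind of comparison.

---

**Algorithm 2**

**Parameters:** $m=8KE$ and $\delta=1/(2mD^2)$.

**Init:** Create an empty list for each interval of $\mathcal H$. Create one pair predictor, with accuracy parameter $\delta$, for each choice of a level of $\mathcal H$, a list position $s<m$, and two levels of $\mathcal G$.

**For** $t=1,2,\dots$

- Enumerate the intervals $J\ni j_t$, the entries $(i,y)$ of the list of $J$, and the intervals $a\ni i_t$ and $b\ni i$. Each such choice determines its own pair predictor.
- Predict the sign of the sum of $y\cdot\mathrm{Query}(a,b)$ over these choices, taking $\mathrm{sign}(0)=1$.
- On a mistake, call $\mathrm{Update}(a,b,yy_t)$ for each choice. Then append $(i_t,y_t)$ to the list of every $J\ni j_t$, and empty any list whose length reaches $m$.

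---

With Algorithm 1 as the pair predictor, the prediction is an unweighted majority vote. Each vote is a product of labels of earlier mistakes.

## 5. Main Result

**Theorem 1** *For every $\epsilon\in(0,1]$ there is a constant $c=2^{\mathcal O(1/\epsilon)}$ such that Algorithm 2, with a suitable deterministic pair predictor, attains either of the following guarantees on every sequence and against every comparator.*

*(i) Each trial takes time at most $\chi^c$, and*
$$M\le 8L+16KE^2\,\mathrm{cut}(\boldsymbol\mu)+\chi^c\,\Phi^{1+\epsilon}.$$

*(ii) Each trial takes time at most $\chi^cn^\epsilon$, and*
$$M\le 4L+8KE^2\,\mathrm{cut}(\boldsymbol\mu)+\chi^c\,\Phi.$$

*In the switching problem the same bounds hold with $2S$ in place of $E^2\,\mathrm{cut}(\boldsymbol\mu)$. The algorithm does not need to know $L$, $S$, the cuts or the number of trials.*

We begin with the property required of a pair predictor. An *embedding* $x$ assigns to each symbol $a$ a vector $x_a$ in a finite-dimensional Euclidean space. We write $\|x\|^2=\sum_a\|x_a\|^2$, and call $x$ *bounded* if $\|x_a\|\le1$ for all $a$.

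**Definition 2** *Consider updates $(a_t,b_t,z_t)$, $t=1,\dots,T$, and let $\pi_t$ be the value of $\mathrm{Query}(a_t,b_t)$ just before update $t$. The predictor is $(\delta,C)$-accurate if, for every such sequence and every bounded embedding,*

$$\sum_{t=1}^T z_t\bigl(\langle x_{a_t},x_{b_t}\rangle-\pi_t\bigr)\le\delta T+C\|x\|^2.\tag{3}$$

Symbols that do not occur in the updates may be omitted from $\|x\|^2$. Throughout, $\delta\in(0,1)$.

**Proposition 3** *Let $q=\lceil(h+1)/\delta\rceil$ and $\Lambda=q^{2^{h+1}}$. Algorithm 1 takes $\mathcal O(\Lambda)$ steps per operation. On sequences with at most $N$ distinct symbols it is $(\delta,\Lambda N^{1/h})$-accurate.*

**Proof** Since $q_0\cdots q_{\ell-1}=q_\ell/q$, there are at most $(q_\ell/q)^2$ nodes at depth $\ell$. An operation visits each node at most once, which gives the time bound.

Fix a node $v$ of depth $\ell$. Let $(a_t,b_t,z_t)$ now range over the at most $T$ updates that $v$ receives, and let $\pi_t$ be its own query values. Put

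$$\Sigma_v=\sum_tz_t\langle x_{a_t},x_{b_t}\rangle,\qquad \Pi_v=\sum_tz_t\pi_t.$$

A *block* $\mathcal B$ is a maximal set of updates appended to one list without an intervening emptying. Its members share their second symbol, which we call $b(\mathcal B)$. Let $z(\mathcal B)$ be the sum of its labels. Define

$$F_v=\frac{q_\ell}{2}\sum_{\mathcal B}\|x_{b(\mathcal B)}\|^2+\frac1{2q_\ell}\sum_t\|x_{a_t}\|^2+\frac1{q_\ell}\sum_sF_{v_s}\qquad(\ell<h),$$

$$F_v=\sum_{\mathcal B}\Bigl(\frac{q_h}2+\frac{z(\mathcal B)^2}{2q_h}\Bigr)\|x_{b(\mathcal B)}\|^2\qquad(\ell=h).$$

We claim that every embedding, bounded or not, satisfies

$$|\Sigma_v|\le F_v.\tag{4}$$

At a leaf $a_t=b_t$, so $\Sigma_v=\sum_{\mathcal B}z(\mathcal B)\|x_{b(\mathcal B)}\|^2$. The arithmetic–geometric mean inequality gives (4). At an internal node it gives

$$|\Sigma_v|\le\sum_{\mathcal B}\Bigl(\frac{q_\ell}2\|x_{b(\mathcal B)}\|^2+\frac1{2q_\ell}\Bigl\|\sum_{t\in\mathcal B}z_tx_{a_t}\Bigr\|^2\Bigr).$$

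Expand the last square. Each unordered pair of distinct members of a block produces exactly one update of a child, so the cross terms total $2\sum_s\Sigma_{v_s}$. Induction proves (4).

Now let $x$ be bounded. There are at most $T/q_\ell^2$ full blocks, and each symbol $b$ has at most $2N^{1/h}$ unfinished ones. Hence

$$\sum_{\mathcal B}\|x_{b(\mathcal B)}\|^2\le T/q_\ell^2+2N^{1/h}\|x\|^2.$$

At an internal node the query rule gives $\Pi_v=q_\ell^{-1}\sum_s\Pi_{v_s}$. At a leaf it gives $\sum_{\mathcal B}z(\mathcal B)^2\le T+2q_h\Pi_v$. In both cases

$$F_v-\Pi_v\le\frac T{q_\ell}+q_\ell N^{1/h}\|x\|^2+\frac1{q_\ell}\sum_s(F_{v_s}-\Pi_{v_s}),$$

where the last sum is empty at a leaf. When we unroll this inequality from the root, the nodes at depth $\ell$ have total weight at most $q_\ell/q$. Since $\sum_\ell q_\ell^2\le2\Lambda$ and $q\ge2$,

$$F_{\mathrm{root}}-\Pi_{\mathrm{root}}\le\frac{h+1}qT+\frac{N^{1/h}}q\sum_{\ell=0}^hq_\ell^2\,\|x\|^2\le\delta T+\Lambda N^{1/h}\|x\|^2.\tag{5}$$

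Together, (4) and (5) give (3). ■

This suffices for Theorem 1(i). For part (ii) we move the power of $N$ from the accuracy guarantee into the running time.

**Proposition 4** *For every $\epsilon\in(0,1]$ there is a constant $c_0=2^{\mathcal O(1/\epsilon)}$ with the following property. For symbols $0,\dots,N-1$, where $N\ge2$, and labels in $\{-1,1\}$, there is a deterministic $(\delta,C)$-accurate pair predictor with $C=(2\delta^{-1}\log_2N)^{c_0}$. It takes $\mathcal O(CN^\epsilon)$ steps per operation.*

We need three lemmas. The first shows that the factor $N^{1/h}$ can be cancelled if each round is spread over many symbols. For $\xi\in\mathbb R^N$ write $x(\xi)=\sum_a\xi(a)x_a$.

**Lemma 5** *Fix $h\ge1$, $\eta\in(0,1)$ and a prime $P\ge N^{1/h}$. Suppose that round $t$ presents $\xi_t,\zeta_t\in\mathbb R^N$, each with $\ell_1$-norm at most one and at most $\nu$ nonzero entries, followed by a label $z_t\in\{-1,1\}$. A deterministic algorithm can output $\pi_t$ before seeing $z_t$ so that, for every bounded embedding,*

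$$\sum_tz_t\bigl(\langle x(\xi_t),x(\zeta_t)\rangle-\pi_t\bigr)\le\eta T+\eta P\sum_t\bigl(\|\xi_t\|^2+\|\zeta_t\|^2\bigr)+C'\|x\|^2.$$

*Here $C'=(2/\eta)^{c_1}N^{1/h}/P$ for a constant $c_1=2^{\mathcal O(h)}$, and each round takes $\mathcal O(P\nu^4(2/\eta)^{c_1})$ steps.*

**Proof** Use the base-$P$ expansion of each symbol as the coefficients of a polynomial of degree less than $h$ over $\mathbb F_P$. Evaluation at $\alpha\in\mathbb F_P$ partitions the symbols into $P$ classes. Two distinct symbols share a class for fewer than $h$ values of $\alpha$. Consequently, for $\|\xi\|_1\le1$, the sum of the squared $\ell_1$-masses of the classes has average at most $h/P+\|\xi\|^2$ over $\alpha$.

Put $\tau=4h/(\eta P)$. Obtain $\xi^\alpha$ from $\xi$ by deleting the classes of mass greater than $\tau$. The average deleted mass is at most $(h/P+\|\xi\|^2)/\tau$. Replacing $\langle x(\xi_t),x(\zeta_t)\rangle$ by the average of $\langle x(\xi_t^\alpha),x(\zeta_t^\alpha)\rangle$ therefore changes it by at most

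$$\eta/2+\eta P\bigl(\|\xi_t\|^2+\|\zeta_t\|^2\bigr).$$

Fix $\alpha$ and an ordered pair of classes $\beta,\beta'$. The corresponding submatrix of $\xi_t^\alpha(\zeta_t^\alpha)^{\top}$ has at most $\nu^2$ nonzero entries, of total magnitude at most $\tau^2$. Split these entries into at most $2\nu^2$ pieces. Each piece has a position $(a,b)$ and a value $\sigma\tau^2/\nu^2$ with $|\sigma|\le1$.

Send the $s$-th piece to a copy of Algorithm 1 indexed by $(\alpha,\beta,\beta',s)$, with accuracy parameter $\delta'=\eta^3/(64h^2)$. The copy contributes $\sigma\tau^2(P\nu^2)^{-1}\mathrm{Query}(a,b)$ to $\pi_t$, and is then updated with label $\sigma z_t$.

Each copy receives at most one update per round and sees symbols from only two classes. Let $\Lambda$ be the constant of Proposition 3 for $\delta'$. The weighted sum of (3) over all copies has right-hand side at most

$$2\tau^2P^2\delta'T+4\tau^2P\Lambda N^{1/h}\|x\|^2=\frac\eta2T+\frac{64h^2\Lambda}{\eta^2}\,\frac{N^{1/h}}P\|x\|^2.$$

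This proves the inequality. For each $\alpha$ at most $\nu^2$ pairs of classes are used, so a round involves at most $2P\nu^4$ copies. ■

We next construct spread vectors from a sequence of updates $(a_t,b_t,z_t)$ with $z_t\in\{-1,1\}$. Fix an integer $H\ge1$ and put $\Delta=2^{H-1}$.

For each symbol $a$, cut the rounds with $a_t=a$ into consecutive *groups* of $\Delta$. The last group may be incomplete. Each dyadic interval of the $\Delta$ positions in a group determines a set of rounds. Let $\mathcal I_0$ be the family of these sets, counted with multiplicity. Define $\mathcal I_1$ in the same way using $b_t$. Every round belongs to exactly $H$ members of each family, and their sizes sum to less than $2\Delta$.

For sequences of vectors $f=(f_1,\dots,f_T)$ we use the inner product $\langle f,f'\rangle=\sum_t\langle f_t,f'_t\rangle$, and we write $f(I)=\sum_{t\in I}f_t$. For $e\in\{0,1\}$ define

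$$(U_ef)_t=\frac1{2\Delta}\sum_{I\in\mathcal I_e:\,t\in I}\ \sum_{s\in I:\,s<t}f_s,\qquad V_ef=U_ef+\kappa f,\qquad\kappa=\frac H{4\Delta}.$$

The matrices $U_e$ and $V_e$ are nonnegative, with row and column sums at most one. Their operator norms are therefore at most one. Expanding squares gives

$$[f]_e^2:=\langle f,V_ef\rangle=\frac1{4\Delta}\sum_{I\in\mathcal I_e}\|f(I)\|^2.\tag{6}$$

Since the families contain all singletons, $[\cdot]_e$ is a norm and $\|f\|^2/(4\Delta)\le[f]_e^2\le\|f\|^2$. Finally, put

$$Z=\mathrm{diag}(z_1,\dots,z_T),\qquad W=V_0ZV_1Z,\qquad\rho=18H^2\kappa.$$

Powers of $W$ sum over signed walks that respect the order of the rounds.

**Lemma 6** *For all sequences $f,f'$,*

$$|\langle f',V_ef\rangle|\le3H[f]_e[f']_e,\tag{7}$$

$$\|Wf\|^2\le\rho\|f\|^2+9H^2\sum_tz_t\bigl\langle(U_1Zf)_t,(U_0ZV_1Zf)_t\bigr\rangle.\tag{8}$$

**Proof** For rounds $s<t$ in one group, there is exactly one dyadic interval $J$ with $s$ in its first half $J^-$ and $t$ in its second half $J^+$. Hence

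$$\langle f',U_ef\rangle=\frac1{2\Delta}\sum_Jn_J\langle f'(J^+),f(J^-)\rangle,$$

where $n_J\le H$ counts the dyadic intervals containing $J$. By Cauchy–Schwarz and (6), this has magnitude at most $2H[f]_e[f']_e$. Also $\kappa|\langle f',f\rangle|\le H[f]_e[f']_e$. This proves (7), and with it $\|V_ef\|\le3H[f]_e$.

Put $g=V_1Zf=U_1Zf+\kappa Zf$. Then $\|Wf\|^2\le9H^2[Zg]_0^2$. Since $Z^2$ is the identity,

$$[Zg]_0^2=\langle ZU_1Zf,U_0Zg\rangle+\kappa\langle f,U_0Zg\rangle+\kappa\|g\|^2.$$

Each of the last two terms is at most $\kappa\|f\|^2$, which gives (8). ■

Inequality (8) will let the learner make powers of $W$ decay quickly. The next lemma says that correlation with an embedding prevents such decay.

**Lemma 7** *Let $x$ be bounded and put $u_t=x_{a_t}$. For $\gamma\in(0,1)$, an integer $r\ge1$ and $A\ge30000\,r^2H^3/\gamma^3$,*

$$\sum_tz_t\langle x_{a_t},x_{b_t}\rangle\le\gamma\bigl(T+\Delta\|x\|^2\bigr)+A^{4r}\|W^{2r}u\|^2.$$

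**Proof** Put $T'=T+\Delta\|x\|^2$. The left-hand side is at most $T'$. We may assume that it exceeds $\gamma T'$, and it then suffices to show that $T'\le A^{4r}\|W^{2r}u\|^2$.

Let $Q=ZV_1Z$, so that $W=V_0Q$, and define the norm $|f|=[Zf]_1$. Then $|f|^2=\langle f,Qf\rangle$, and (7) gives $|\langle f',Qf\rangle|\le3H|f|\,|f'|$.

In either family, the squared norms of the vectors of the groups' symbols sum to at most $T'/\Delta$. Cauchy–Schwarz over the groups, together with (6), therefore gives both

$$\gamma T'\le2\sqrt{T'}\,|u|\qquad\text{and}\qquad|u|^2=\langle u,Qu\rangle\le2\sqrt{T'}\,[Qu]_0.$$

Moreover, $[Qu]_0^2=\langle Wu,Qu\rangle\le3H|Wu|\,|u|$. Combining these inequalities,

$$|Wu|\ge\frac{|u|^3}{12HT'}\ge\frac{\gamma^2}{48H}|u|.\tag{9}$$

If $\theta>0$ and $f'=f+\theta Wf$, then

$$3H|f|\,|f'|\ge\langle f',Qf\rangle=|f|^2+\theta[Qf]_0^2\ge|f|^2.$$

Thus $I+\theta W$ is invertible, and its inverse has norm at most $3H$ with respect to $|\cdot|$. Lemma A.10, with $d=2r-1$, now yields

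$$\theta|Wu|\le21H|u|+(12r^2H\theta)^{2r}|W^{2r}u|.$$

Take $\theta=1056H^2/\gamma^2$. By (9), the left-hand side is at least $22H|u|$. Therefore

$$\sqrt{T'}\le\frac2\gamma|u|\le\frac2\gamma(12r^2H\theta)^{2r}|W^{2r}u|\le A^{2r}\|W^{2r}u\|.\qquad■$$

**Proof of Proposition 4** *Parameters.* Put $h=\lceil68/\epsilon\rceil$, $\gamma=\delta/2$, $\bar r=\lceil\log_2N\rceil$ and $c_2=6c_1+5$. Choose the least $H$ for which

$$\rho^{-1}\ge4A^{2c_2},\qquad\text{where }A=30000\,\bar r^2H^3/\gamma^3.$$

Since $\rho^{-1}=2^H/(9H^3)$, this choice has $\Delta\le(\bar r/\gamma)^{c_3}$ with $c_3=2^{\mathcal O(h)}$.

Let $r$ be the least positive integer with $\rho^{-r}\ge N^{2/h}$, so that $r\le\bar r$. Put $\eta=A^{-5r}$, and choose a prime $P\in[\rho^{-r}/2,\rho^{-r}]$ by Bertrand's postulate. These choices give

$$P\rho^r\le1,\qquad A^{c_2r}N^{1/h}\le P.\tag{10}$$

*The predictor.* Let $u^\circ_t\in\mathbb R^N$ be the standard basis vector of $a_t$. For $0\le i<2r$ define

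$$\xi^i_t=(U_1ZW^iu^\circ)_t,\qquad\zeta^i_t=(U_0ZV_1ZW^iu^\circ)_t.$$

All the matrices are lower triangular, and $U_0,U_1$ are strictly so. These vectors can therefore be computed before $z_t$ is known. Each has $\ell_1$-norm at most one and at most $\nu=\Delta^{4r}$ nonzero entries.

For each $i$ with $r\le i<2r$, run the algorithm of Lemma 5 on $(\xi_t^i,\zeta_t^i,z_t)$, and call its output $\pi_t^i$. Define

$$\pi_t^\circ=9H^2\sum_{i=0}^{r-1}\rho^{r-1-i}\langle\xi_t^i,\zeta_t^i\rangle,$$

and answer the query with

$$\pi_t=9H^2A^{4r}\Bigl(\sum_{i=r}^{2r-1}\rho^{2r-1-i}\pi_t^i+4\eta P\,\pi_t^\circ\Bigr).$$

*Accuracy.* Iterating (8) from $u^\circ$ gives

$$\|W^ru^\circ\|^2\le\rho^rT+\sum_tz_t\pi_t^\circ.\tag{11}$$

For a bounded embedding, $u_t=x(u_t^\circ)$ and $\|W^ru\|^2\le T$. Iterating (8) from $W^ru$ gives

$$\|W^{2r}u\|^2\le\rho^rT+9H^2\sum_{i=r}^{2r-1}\rho^{2r-1-i}\sum_tz_t\langle x(\xi_t^i),x(\zeta_t^i)\rangle.$$

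Apply Lemma 5 to each inner sum. For $i\ge r$, both $\sum_t\|\xi_t^i\|^2$ and $\sum_t\|\zeta_t^i\|^2$ are at most $\|W^ru^\circ\|^2$. The powers of $\rho$ sum to at most two, so the error terms total at most

$$9H^2\bigl(2\eta T+4\eta P\|W^ru^\circ\|^2+2C'\|x\|^2\bigr).$$

Substituting (11) and using $P\rho^r\le1$, we obtain

$$A^{4r}\|W^{2r}u\|^2\le\sum_tz_t\pi_t+A^{4r}(\rho^r+54H^2\eta)\,T+18H^2A^{4r}C'\|x\|^2.$$

Since $\rho^r\le\eta$, the coefficient of $T$ is at most $55H^2/A\le\gamma$. The coefficient of $\|x\|^2$ is at most $A^{c_2r}N^{1/h}/P$, which is at most one by (10). Lemma 7 now shows that the predictor is $(\delta,\Delta+1)$-accurate.

*Time.* Store the intermediate vectors of the rounds in unfinished groups. The vectors for a new round then take $\mathcal O(r\Delta\nu)$ steps to compute. We have $\Delta\le\rho^{-2}$, so $\nu\le\rho^{-8r}$. Both $P$ and $(2/\eta)^{c_1}$ are at most $\rho^{-r}$. By Lemma 5 an operation takes $\mathcal O(r\rho^{-34r})$ steps. The minimality of $r$ gives $\rho^{-r}\le\Delta N^{2/h}$, so this is $\mathcal O(r\Delta^{34}N^\epsilon)$. ■

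**Proof of Theorem 1** Suppose that the pair predictors in Algorithm 2 are $(\delta,C)$-accurate, with $C\ge1$.

Let $w_{k,a}$ be the value of $\boldsymbol\omega_k$ on $a$ if $a$ is one of its maximal constant intervals and contains a vertex, and zero otherwise. The embedding $x_a=(w_{1,a},\dots,w_{K,a})/\sqrt K$ is bounded. It satisfies

$$\|x\|^2\le\frac{2D\Phi}K,\qquad K\sum_{a\ni i}\sum_{b\ni i'}\langle x_a,x_b\rangle=\sum_{k=1}^K\omega_{k,i}\,\omega_{k,i'}.$$

Define blocks of mistakes from the lists of Algorithm 2, as in the proof of Proposition 3. Each mistake lies in exactly $E$ blocks.

There are at most $EmD^2$ pair predictors, each updated at most $M$ times. Sum (3) over all of them. On a mistaken trial $t$, the products of labels and query values add up to $y_t$ times the sum whose sign was predicted. This is nonpositive. Hence

$$\sum_{\mathcal B}\ \sum_{s,t\in\mathcal B:\,s<t}y_sy_t\sum_k\omega_{k,i_s}\omega_{k,i_t}\le KEmD^2\Bigl(\delta M+\frac{2CD\Phi}K\Bigr)=\frac{KEM}2+2EmD^3C\Phi.$$

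Completing the squares adds diagonal terms of total $KEM$. Since $m=8KE$,

$$\Psi:=\frac1m\sum_{\mathcal B}\sum_k\Bigl(\sum_{t\in\mathcal B}y_t\omega_{k,i_t}\Bigr)^2\le\frac M4+4ED^3C\Phi.\tag{12}$$

Consider the blocks belonging to the maximal constant intervals of $\boldsymbol\mu$. They partition the mistakes, and $k_t$ is constant on each. There are at most $M/m+1+2E\,\mathrm{cut}(\boldsymbol\mu)$ of them. The sum of $y_t\omega_{k_t,i_t}$ over all mistakes is at least $M-2L$. Apply the inequality $s\le m/4+s^2/m$ to its part in each of these blocks. This gives

$$M-2L\le\frac M4+\frac m4\bigl(1+2E\,\mathrm{cut}(\boldsymbol\mu)\bigr)+\Psi.$$

Using (12) and $K\le\Phi$, we conclude that

$$M\le4L+8KE^2\,\mathrm{cut}(\boldsymbol\mu)+12ED^3C\Phi.\tag{13}$$

In the switching problem there is a single list, and $k_t$ is nonconstant on at most $S$ blocks. Each such block contributes at most $m$ to the sum. Thus $M-2L\le mS+(M+m)/4+\Psi$, which gives (13) with middle term $16KS$.

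For part (ii), use Proposition 4 with $N=4n$. Since $1/\delta\le\chi^{\mathcal O(1)}$, inequality (13) is the required bound.

For part (i), use Proposition 3 with $h=1+\lceil1/\epsilon\rceil$. A predictor sees at most $2M$ symbols in its updates, so we may take $C=\Lambda(2M)^{1/h}$. Then (13) has the form $M\le\alpha+\beta M^{1/h}$ with $\beta\le24ED^3\Lambda\Phi$. It follows that $M\le2\alpha+(2\beta)^{h/(h-1)}$, and $h/(h-1)\le1+\epsilon$.

In both cases a trial makes at most $2EmD^2$ calls to pair predictors, which gives the time bounds. ■

## 6. Discussion

### 6.1 Switching and Multitask Prediction

With $L=0$, Theorem 1 gives (1) and (2). The price of a switch is $\mathcal O(K)$, with no dependence on the graph or the number of trials. The linear dependence in (2) is necessary. Two constant labelings force $S$ mistakes, and presenting $K$ arbitrary labelings of a path in turn forces $Kn\ge\Phi$ mistakes.

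For $p$ arbitrarily interleaved tasks that share $K$ labelings, take any tree on the tasks as $\mathcal H$. The cost of identifying the tasks is then $\mathcal O(Kp\log^2p)$.

The bounds of Herbster et al. (2015) multiply each cut by the resistance diameter $R$, which can be less than one. This advantage can be retained. Harvey and Olver (2014) construct, deterministically and in polynomial time, a spanning tree whose Laplacian is at most $\mathcal O(R\log n)$ times that of the graph. After this preprocessing, each tree cut is at most $\mathcal O(R\log n)$ times the corresponding graph cut. For polylogarithmic $K$, Theorem 1(ii) then recovers their guarantee up to polylogarithmic factors.

### 6.2 Matrix Completion

Regard the rows and columns of a matrix as $N\ge2$ symbols. On each trial nature asks for the entry at $(a_t,b_t)$.

**Corollary 8** *Suppose that some bounded embedding satisfies $y_t\langle x_{a_t},x_{b_t}\rangle\ge\gamma>0$ on all trials. For every $\epsilon\in(0,1]$ there is a constant $c$ such that a deterministic learner achieves either of the following:*

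- *at most $(2/\gamma)^cN^{1+\epsilon}$ mistakes, with $\mathcal O((2/\gamma)^c)$ steps per trial;*
- *at most $(2\gamma^{-1}\log_2N)^cN$ mistakes, with $\mathcal O((2\gamma^{-1}\log_2N)^cN^\epsilon)$ steps per trial.*

**Proof** Take $\delta=\gamma/2$, predict the sign of the query, and update only on mistakes. Then (3) gives $\gamma M\le\gamma M/2+CN$. Apply Proposition 3 or Proposition 4. ■

At a fixed margin, the first learner performs a constant number of steps per trial.

There is also a regret bound. Output $\pi_t$ and update on every trial with $z_t=\mathrm{sign}(y_t-\pi_t)$. By (3), the absolute loss exceeds that of any bounded embedding by at most $\delta T+CN$. Scalar embeddings with values $\pm1$ give the online max-cut problem of Hazan et al. (2012).

### 6.3 Spectral Sparsification

A predictor that cannot be wrong often on structured labels can also be used to choose labels with no structure: always contradict it. The appendix develops this observation into the following result.

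**Corollary 9** *Fix $\epsilon\in(0,1)$. Given a simple unweighted graph with $n$ vertices and $m\ge n$ edges, a deterministic algorithm finds in time $m^{1+o(1)}$ a reweighted subgraph with $n^{1+o(1)}$ edges whose Laplacian quadratic form is within a factor $1\pm\epsilon$ of the original.*

For comparison, the deterministic construction of Batson et al. (2012) has fewer edges but a much larger running time. That of Chuzhoy et al. (2020) takes almost linear time but has approximation factor $n^{o(1)}$.

### 6.4 Final Remarks

Two limitations remain. First, each level of Algorithm 1 squares the correlation to be detected, so the exponent $c$ is exponential in $1/\epsilon$. For large $K$, our cost of learning the labelings is worse than that of the spectral algorithms, and we do not claim that the present constants are practical.

Second, each part of Theorem 1 retains one factor with exponent $\epsilon$. We have not determined whether a deterministic learner can make $\chi^{\mathcal O(1)}(S+\Phi)$ mistakes in time $\chi^{\mathcal O(1)}$ per trial.

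## Appendix A. Appendix

We first prove the inequality of Kallman–Rota type used in Lemma 7.

**Lemma A.10** *Let $W$ be a linear operator on a finite-dimensional space with norm $|\cdot|$. Suppose that, for every $\theta>0$, the operator $I+\theta W$ has an inverse of norm at most $\beta$, where $\beta\ge1$. Then for every vector $u$, every $\theta>0$ and every integer $d\ge1$,*

$$\theta|Wu|\le7\beta|u|+(d!)^2\beta^d\theta^{d+1}|W^{d+1}u|.$$

**Proof** Partial fractions give

$$\prod_{i=1}^d\frac{i^2w}{1+i^2w}=1+\sum_{i=1}^d\frac{\psi_i}{1+i^2w},\qquad|\psi_i|=\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le2.$$

Multiplying by $w$ and rearranging,

$$w=(d!)^2w^{d+1}\prod_{i=1}^d(1+i^2w)^{-1}-\sum_{i=1}^d\frac{\psi_i}{i^2}\bigl(1-(1+i^2w)^{-1}\bigr).$$

Substitute $\theta W$ for $w$ and apply both sides to $u$. The claim follows because $2(1+\beta)\sum_ii^{-2}\le7\beta$. ■

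**Proof of Corollary 9** We sparsify expanders, as in Spielman and Teng (2011), by repeatedly halving their edges according to a signing, as in Bansal et al. (2019). Algorithm 1 supplies the signing.

*Signing.* Consider a simple graph with $N\le n$ vertices, positive degrees $d_a$, and $T\ge CN/\delta$ edges, where $C=\Lambda n^{1/h}$. The volume of a vertex set is the sum of its degrees. Feed the edges to Algorithm 1, choosing $z_t\in\{-1,1\}$ so that $z_t\pi_t\le0$.

The form $F_{\mathrm{root}}$ equals $\sum_a\lambda_a\|x_a\|^2$ for coefficients $\lambda_a\ge0$, which can be accumulated during the run. Taking all $x_a=1$ in (5) gives $\sum_a\lambda_a\le2\delta T$. Let $X_0=\{a:\lambda_a\le20\delta d_a\}$. Its complement has volume at most $T/10$. By (4), the signed adjacency matrix $\boldsymbol A$ satisfies

$$|x^\top\boldsymbol Ax|\le40\delta\sum_ad_ax_a^2\quad\text{for all real vectors }x\text{ supported on }X_0.\tag{14}$$

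*Signed degrees.* Since $\boldsymbol A$ is symmetric, (14) implies that for every $X\subseteq X_0$,

$$\sum_{a\in X_0}(\boldsymbol A\mathbf 1_X)_a^2/d_a\le(40\delta)^2\,\mathrm{vol}(X).$$

For $i\ge0$, let $X_{i+1}$ consist of the vertices $a\in X_0\setminus(X_1\cup\dots\cup X_i)$ with $|(\boldsymbol A\mathbf 1_{X_i})_a|>400\delta d_a$. Then $\mathrm{vol}(X_{i+1})\le\mathrm{vol}(X_i)/100$, so only $\mathcal O(\log n)$ of these sets are nonempty.

The set $Y=X_0\setminus\bigcup_{i\ge1}X_i$ contains at least $T-T/10-2T/99\ge T/2$ edges. For $a\in Y$ we have $|(\boldsymbol A\mathbf 1_Y)_a|=\mathcal O(\delta\log n)\,d_a$. Together with (14), this gives for every $x$

$$\Bigl|\sum_{t:\,a_t,b_t\in Y}z_t(x_{a_t}-x_{b_t})^2\Bigr|\le\mathcal O(\delta\log n)\sum_ad_ax_a^2.\tag{15}$$

*Halving.* Give all edges inside $Y$ the weights $1+z_t$, or give them all the weights $1-z_t$, whichever deletes more edges. This deletes at least $T/4$ edges. The left-hand side of (15) is unchanged when a constant is added to $x$. If the graph has conductance at least $\varphi$, Cheeger's inequality therefore bounds the relative change in its Laplacian form by $\mathcal O(\delta\varphi^{-2}\log n)$.

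*Iteration.* Chuzhoy et al. (2020) prove the following. For $1\le s\le\mathcal O(\log m)$, one can deterministically partition the vertices of an unweighted $m$-edge graph, in time $m^{1+\mathcal O(1/s)+o(1)}(\log m)^{\mathcal O(s^2)}$, so that at least half of the edges lie within parts and each part has conductance at least $(\log m)^{-\mathcal O(s^2)}$. Take $s=\lceil\log\log n\rceil$, and let $\varphi$ be the resulting conductance bound.

In each round, decompose every class of equally weighted edges that has at least $n$ edges. Halve each part that is dense enough for the signing step. Weights remain powers of two, and each round creates at most one new class.

Suppose there are $w$ classes and at least $4wn(1+C/\delta)$ edges. Then at least a quarter of the edges lie in parts that are halved, and the round deletes at least a sixteenth of all edges. After $\mathcal O(\log n)$ rounds, $\mathcal O(nC\delta^{-1}\log n)$ edges remain.

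Take $\delta$ to be a sufficiently small constant multiple of $\epsilon\varphi^2/\log^2n$. The accumulated relative error is then at most $\epsilon$, and $\log(1/\delta)=\mathcal O((\log\log n)^3)$. With $h=\lceil\frac12\log_2\log_2n\rceil$, each of $1/\delta$, $\Lambda$ and $C$ is $n^{o(1)}$. The size and time bounds follow. ■
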